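\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx,enumitem}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cF}{\mathcal F}
\newcommand{\cP}{\mathcal P}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\ee}{\mathrm e}
\newcommand{\Kc}{K_{\mathrm{clamp}}}
\DeclareMathOperator{\clip}{clip}

\title{How Many Sites Must a Patching Experiment Change?\\
A Sharp Law for the Cost of Recomputation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A circuit explanation is usually tested by patching a few sites at a time while the rest of the network recomputes.
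Suppose two explanations agree to within $\varepsilon$ on every patch of at most $r$ sites. How far apart can they be
on a larger intervention? We answer this for arbitrary feed-forward networks with $k$ sites, with no chart and no
assumption on the connections, for mechanisms whose terms involve at most $d$ sites each. In every network, patches of
$r$ sites determine such a mechanism exactly when $r\ge d$. The error, however, is multiplied by up to
$\exp(\Theta(d^2k/r))$. The upper bound holds for all networks, and long enough self-repairing networks attain it, with
absolute constants in the exponent. For $L$ layers of $H$ sites and $r\ge2d$, the law is $(1+dH/r)^{\Theta(dL)}$. If the
unpatched sites are clamped, the factor is at most $(17k/r)^d$. Two designs with the same blind space can therefore be
exponentially far apart in what they establish. We also show that weak edges remove the exponential cost and that random
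patching does not. When each of $k$ binary sites is patched at any fixed rate below one, a mechanism can have
$\exp(\Theta(\sqrt k))$ times less energy than under joint patching, and this is sharp for fixed $d$.
\end{abstract}

% ============================================================== 1 ====
\section{Introduction}
\label{sec:intro}

An analyst patches each head of a model, then each pair of heads, and finds that a proposed mechanism predicts every
logit difference to within $0.01$. The mechanism is then used to predict what happens when thirty heads are replaced.
Grant the analyst a strong assumption: the readout really is a sum of terms involving at most two heads each. Is the
new prediction determined by the evidence? If it is, how much of the accuracy survives?

The difficulty is that the analyst does not choose the states at which the mechanism is tested. After a patch, the
later sites recompute. \citet{kadu2026} made this the basis of a theory of patching evidence, in which two hypotheses
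can be separated only if they differ on the \emph{reachable set} of the experiment. They computed which polynomials
vanish on that set for idealised two-site connections, and counted them for $k$ affine arms. Their experiments then
showed that exact vanishing was not the obstacle in trained models. Single-site designs had full rank, yet constrained
some hypotheses very weakly. Their data also left undecided how far recomputing the other sites differs, as evidence,
from clamping them. Both issues call for a quantitative theory of reachable sets in a whole network. We give one.

\paragraph{Contributions.} (i) A guarantee for every feed-forward network, including full transformers with
vector-valued sites. Patches of $r\ge d$ sites determine every mechanism of interaction order $d$, with errors
multiplied by at most $\exp(11d^2k/r)$, and by at most $(1+dH/r)^{71dL}$ when $r\ge2d$ (\S\ref{sec:law}). (ii) Networks
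that attain these bounds up to an absolute constant in the exponent. They separate recomputation exponentially from
clamping, and in wide networks two-key softmax heads are enough (\S\ref{sec:repair}). (iii) A bound in terms of edge
strength that says when recomputation is harmless, and the exact worst case for single-site patching of a linear readout
(\S\ref{sec:remedies}). (iv) The worst-case energy ratio between joint and random patching (\S\ref{sec:remedies}).

A small example shows where the loss comes from. Take $k$ sites in sequence, with outputs $z_t\in[-1,1]$ and readout
$f(z)=\sum_t2^{-t}z_t$. Let each site output the value that best cancels the sum accumulated before it. On the clean
run every output is zero. Now patch the first site to $1$. Its direct effect is $1/2$. The second site cancels half of
this, the third cancels half of the remainder, and the readout ends at $2^{-k}$. No single-site patch does better.
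Single-site patching has no blind linear hypothesis here, but it needs $k$ bits of precision to tell $f$ from zero.

This network is defeated by patching two sites. Our question is what the worst network can do against $r$ patches, when
its repairs may depend arbitrarily on where the patches fell and the hypothesis contains interactions.

\paragraph{Related work.} The framework is that of \citet{kadu2026}. Backup heads and self-repair are documented in
trained models \citep{wang2023,mcgrath2023,rushing2024}. \citet{gong2026} show that a dormant backup can look like an
irrelevant unit under single ablations, and \citet{vaidyanathan2026} expand a multi-site patching effect into
interactions of all orders. These works do not bound what experiments of a given size can miss. In causal inference,
\citet{saengkyongam2020} and \citet{kekic2025} identify joint effects from single-variable interventions under
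additivity assumptions. They allow confounding, which we do not, and their identification theorems concern infinite
data. For binary sites, the qualitative fact that $d$ patches suffice can be read from the theory of lexicographic
standard monomials \citep{anstee2002,felszeghy2006}. The example above is a form of the classical ill-conditioning of
triangular systems \citep{higham2002}. To our knowledge the quantitative law in $r$, $d$, depth and width is new. Our
proofs borrow three ideas: tracking the maximal term of a weighted expansion, as in Wiman--Valiron theory
\citep{hayman1974}; repeatedly correcting a rescaled error \citep{schalkwijk1966}; and the induction of
\citet{pajor1985} for counting shattered sets.

% ============================================================== 2 ====
\section{How far patching evidence extends}
\label{sec:setup}

Fix a prompt. A \emph{network} has $k=LH$ sites in $L$ layers of $H$ sites, numbered in layer order. Site $t$ has a set
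$\cZ_t$ of admissible outputs, with at least two elements, and $\cZ=\prod_t\cZ_t$ is the set of joint states. Its
\emph{operator} $e_t$ maps the outputs of earlier layers to the element of $\cZ_t$ that the site computes when it is not
patched. The sets and operators are arbitrary. In a transformer, $\cZ_t$ can be a ball containing every vector that head
$t$ can compute or be patched to, and components that are not sites are absorbed into the operators and the readout. A
\emph{chain} is a network with $H=1$; each site may still read all earlier ones. Every network can be regarded as a
chain of length $k$.

Patching at most $r$ sites, with the others recomputing, reaches
\[
  R_r=\bigl\{z\in\cZ:\ z_t\ne e_t(z)\text{ for at most $r$ sites }t\bigr\}.
\]
The clean state $z^0$ is the only element of $R_0$. If the other sites are instead \emph{clamped} at their clean
outputs, the experiment reaches the set $C_r$ of states that differ from $z^0$ in at most $r$ sites.

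Our mechanism class $\cF_d$ consists of the hypotheses of \emph{order $d$}: sums of bounded functions $\cZ\to\mathbb R$
that each depend on at most $d$ sites. It needs no chart. It contains the class $\cP_{\le d}$ of polynomials of degree at
most $d$ in any bounded coordinates for the sites. The order refers to the direct dependence of the readout on the
sites. Because of recomputation, the readout as a function of \emph{which sites were patched} can have interactions of
every order, even when $d=1$.

\begin{definition}[Amplification]
\label{def:K}
Write $\|f\|_R=\sup_{z\in R}|f(z)|$ and $\|f\|=\|f\|_\cZ$. The \emph{amplification} of $r$-site patching, with
recomputation and with clamping, is
\[
  K=\sup_{0\ne f\in\cF_d}\frac{\|f\|}{\|f\|_{R_r}},\qquad
  \Kc=\sup_{0\ne f\in\cF_d}\frac{\|f\|}{\|f\|_{C_r}}.
\]
We write $K(\mathcal G)$ when the first supremum is restricted to a subclass $\mathcal G$.
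\end{definition}

Two hypotheses that agree to within $\varepsilon$ on all $r$-site patches agree to within $K\varepsilon$ on every joint
intervention, and $K$ is the least constant with this property. A nonzero blind space gives $K=\infty$. If the true
readout is only within $\delta$ of the class, a hypothesis that fits it to $\varepsilon$ on $R_r$ has error at most
$\delta+K(\varepsilon+\delta)$ everywhere.

Amplification also bounds the number of runs from below. Suppose readouts carry independent $N(0,\sigma^2)$ noise and
$\|f\|=1$. After $N$ adaptively chosen $r$-site patches, the Kullback--Leibler divergence between the data under $f$ and
under $0$ is at most $N\|f\|_{R_r}^2/(2\sigma^2)$. By Pinsker's inequality, separating the worst such pair with error
probability $1/3$ takes $\Omega(\sigma^2K^2)$ runs.

% ============================================================== 3 ====
\section{In every network, $d$ sites suffice, at a cost at most exponential in depth}
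\label{sec:law}

This section states the main result. Whether a mechanism is determined depends only on its order and on the number of
patched sites. How accurately it is determined, in the worst case, depends on the shape of the network. All proofs are
in Appendix~\ref{app:proofs}.

\begin{theorem}[The cost of recomputation]
\label{thm:main}
Let $k=LH$, let $1\le d\le k$ and $1\le r\le k$, and put $\theta=dH/r$. There is an absolute constant $c>0$ such that the
following hold.
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item If $r<d$, every network has $K=\infty$. If $r\ge d$, every network has $K\le\exp(11d^2k/r)$.
\item If $r\ge2d$, every network has
\[K\le(1+\theta)^{71dL}.\]
If $d\le r<2d$, the same holds with the exponent multiplied by $\min(d,H)$.
\item If $r\ge d$, and either $L\ge3^d\lceil800/\theta\rceil$ or $H\ge6dr$, some network with continuous operators has
\[K\ge K(\cP_{\le d})\ge(1+\theta)^{cdL}.\]
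\item If $r\ge d$, every network has $\Kc\le(17k/r)^d$, and some network has $\Kc\ge(k/r)^d$.
\end{enumerate}
\end{theorem}

For chains, $\theta=d/r$. Uniformly over $r\ge d\ge1$ and $k\ge3^d\lceil800r/d\rceil$, the worst cases are therefore
\[
  \log K=\Theta\Bigl(\frac{d^2k}{r}\Bigr),\qquad \log\Kc=\Theta\Bigl(d\log\frac kr\Bigr).
\]
At fixed order, clamping gives amplification polynomial in $k$ with only $d$ changed sites. The same guarantee under
recomputation holds if and only if $r=\Omega(k/\log k)$. Both designs have blind space zero, so the resolving preorder
of \citet{kadu2026} ranks them equal.

\paragraph{How the patches are chosen.} To prove the upper bound we must find, for each $f$, a small patch on which $f$
is not too small. For each set $T$ of sites, consider the largest mixed difference of $f$ across $T$. For a pair, this is
the largest four-point transport contrast. We weight these contrasts so that later sites count exponentially more, and
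move through the network one layer at a time. In each layer we patch only the sites that belong to the set of largest
weighted contrast. Maximality means that recomputation at the other sites can cancel at most half of that contrast. The
exponential weights mean that the maximal set never grows, and that it shrinks whenever we patch. It starts with at most
$d$ sites, which bounds the number of patches. The loss is a fixed factor per layer.

\begin{remark}[Scope of the law]
\label{rem:scope}
The upper bounds hold for each network, whereas the lower bounds concern the worst one. For fixed $d$, parts (ii) and
(iii) match at every $r\ge d$. Uniformly in $d$, they match when $r\ge2d$ or $H=1$. The blind hypothesis in part (i) need
not be a polynomial, so there is no conflict with the absence of blind polynomials on softmax slices \citep{kadu2026}.
\end{remark}

% ============================================================== 4 ====
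\section{Self-repair attains the worst case}
\label{sec:repair}

This section describes the networks behind part (iii). They use two behaviours that have been observed in language
models: later components cancel a disturbance, and dormant backups act when a primary component fails.

\paragraph{In wide networks, softmax heads are enough.} A head with two keys, scores $\pm y$ and values $\pm1$ outputs
$\tanh y$. Let the heads read and write one scalar residual stream.

\begin{proposition}[A softmax network]
\label{prop:softmax}
Let $H\ge3r$, $\eta=(3r/H)^{2/3}$ and $\cZ_t=[-1,1]$. Let $x_\ell$ be the mean output of layer $\ell$, and define the
stream by $\sigma_0=0$ and $\sigma_\ell=\sigma_{\ell-1}+\eta^{\ell-1}x_\ell$. Let every head of layer $\ell$ compute
$\tanh(-\eta^{1-\ell}\sigma_{\ell-1})$. Then $\|\sigma_L\|\ge1$ and $\|\sigma_L\|_{R_r}\le\eta^L$. Hence
$K(\cP_{\le d})\ge(H/3r)^{2dL/3}$, which is at least $(1+\theta)^{2dL/9}$ when $H\ge6dr$.
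\end{proposition}

Take $r=2$ and the readout $\sigma_L^2$. With the remaining heads recomputing, every four-point contrast between two
heads has size at most $4(6/H)^{4L/3}$. With the remaining heads clamped, two heads of the first layer have a contrast
of $2/H^2$. A network can thus pass the transport test for every pair, to exponential accuracy, and have far larger
contrasts in another context.

\paragraph{In narrow networks, backups act at many scales.} If $r$ patches can overwrite whole layers, the repair has to
be slower. Halving the disturbance once every $O(r)$ sites and taking a $d$th power gives $\exp(\Omega(dk/r))$. The
exponent is short by a factor of $d$.

To gain that factor we run about $d/2$ repair channels in parallel, each halving its disturbance once every $O(r/d)$
sites, and multiply their results. A short burst of patches now overwhelms all channels at once, so each channel needs a
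backup. A channel with a backup fails only under two bursts whose separation lies at one particular scale, and we give
each channel its own scale. A set of $j$ bursts branches at fewer than $j$ scales. Half of the channels therefore survive
any $r$ patches. Nesting $h$ levels of backup gives the following statement.

\begin{theorem}[Backups at many scales]
\label{thm:backup}
Let $r\ge d$, let $h$ be an integer with $1\le h\le\log_2d$, and put $g=\lceil400\cdot2^h/\theta\rceil$. If
$L\ge3^{\lceil hd^{1/h}\rceil}g$, there is a network with $\cZ_t=[-1,1]^{\lfloor d/2^h\rfloor}$, whose operators are built
from affine maps, ReLUs and products, such that
\[
  \log K(\cP_{\le d})\ \ge\ \frac{dL\log(1+\theta)}{14400\cdot12^h}.
\]
For $d=1$ the conclusion holds with $h=0$ whenever $L\ge g$.
\end{theorem}

The cases $h\le1$, together with Proposition~\ref{prop:softmax}, give Theorem~\ref{thm:main}(iii). Larger $h$ shows that
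exponential depth is needed only for the absolute constant. For fixed $0<\epsilon<1$ and large $d$, the choice
$h=\lfloor\epsilon\log_2d\rfloor$ needs depth $d^{O_\epsilon(1)}\lceil1/\theta\rceil$ and loses at most a factor
$d^{4\epsilon}$ in the exponent.

% ============================================================== 5 ====
\section{Weak edges remove the cost, and random patching does not}
\label{sec:remedies}

We now examine two ways in which an experiment might escape the worst case. The network may respond only weakly to a
patch, or the analyst may patch a constant fraction of the sites at random.

\paragraph{Weak edges.} Many of the edges measured by \citet{kadu2026} were nearly flat. To model this, let each $\cZ_t$
be a compact convex subset of a Euclidean space, symmetric about the clean output $0$. Say that the network has
\emph{strength} $\kappa\in(0,1]$ if every $e_t$ takes values in $\kappa\cZ_t$. A recomputed site then moves by at most a
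fraction $\kappa$ of the patching range.

\begin{theorem}[Weak edges]
\label{thm:weak}
Let $d\le r\le k$. Every network of strength $\kappa$ has
\[
  K(\cP_{\le d})\le(33dk/r)^d\exp(1000\,d^4\kappa k/r),
\]
and some chain of strength $\kappa$ has $K(\cP_{\le d})\ge2^{d\lfloor\kappa k/(5r)\rfloor}$.
\end{theorem}

At fixed order, the worst case is polynomial in $k$ exactly when $\kappa k/r=O(\log k)$. Individually weak edges are
therefore not sufficient: their total strength $\kappa k$ must be compared with the number of patched sites. For
single-site patching of a linear readout we can give the worst case exactly.

\begin{proposition}[Exact single-site amplification]
\label{prop:exact}
Let $r=1$ and $\cZ_t=[-1,1]$, and let $\mathcal L$ be the class of linear forms $\sum_tc_tz_t$. The maximum of
$K(\mathcal L)$ over networks of strength $\kappa$ is $\bigl((1+\kappa H)^L-1\bigr)/\kappa$.
\end{proposition}

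With twelve layers of twelve heads, the shape of GPT-2 small, this tends to the clamped value $144$ as $\kappa\to0$. It
is about $1.3\times10^5$ at $\kappa=0.1$ and $2.3\times10^{13}$ at $\kappa=1$.

\paragraph{Random patching.} Let the sets $\cZ_t$ be finite. \emph{Patching at rate $\rho$} replaces each site
independently, with probability $\rho$, by a uniformly random output. Joint patching is the case $\rho=1$. Following
\citet{kadu2026}, we compare designs by the \emph{energy} $E_\rho(f)$, the mean of $f^2$ over the states reached.

\begin{theorem}[Random patching]
\label{thm:random}
If each site has at most $q$ outputs, then in every network and for every $f\in\cF_d$,
\[
  E_1(f)\le\|f\|^2\le(1521\,q/\rho)^{d\lceil\sqrt k\rceil}\,E_\rho(f).
\]
For each $0<\rho<1$ there is $c_\rho>0$ such that, for all large $k$, some chain of binary sites and some nonzero linear
$f$ have $E_1(f)\ge\exp(c_\rho\sqrt k)\,E_\rho(f)$.
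\end{theorem}

Even when $99\%$ of the sites are patched, the remaining sites can hide a linear mechanism by a superpolynomial factor.
The upper bound uses only that each output has conditional probability at least $\rho/q$ given the earlier ones. It is
therefore also a second-moment bound for low-degree polynomials under every source of the type introduced by
\citet{santha1986}.

% ============================================================== 6 ====
\section{Recommendations for designing patching experiments}
\label{sec:recommend}

The theorems suggest three practices for studies that extrapolate from small patches.
\begin{enumerate}[itemsep=1pt]
\item State the assumed interaction order, and patch at least that many sites together. With fewer, identification rests
on a further assumption about functional form (\S\ref{sec:law}).
\item Include runs in which the unpatched sites are clamped. Within the class, clamped evidence controls all recomputed
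states with polynomial loss. The converse can fail exponentially (\S\ref{sec:repair}).
\item If only recomputed runs are available, report how far the unpatched sites move, and compare $\kappa k$ with $r$
(\S\ref{sec:remedies}).
\end{enumerate}

\paragraph{Scope and limitations.} The extremal networks are constructed, and their readout coefficients span
exponentially many magnitudes. We do not claim that trained models approach them. The results concern evidence from
states and readouts; an analyst who inspects the weights has other information. The guarantees are useful only when the
readout is close to order $d$ on $\cZ$. Our $\kappa$ is a uniform bound, whereas the edge strength measured by
\citet{kadu2026} is a ratio of standard deviations. We have not determined the dependence on $d$ in
Theorems~\ref{thm:weak} and~\ref{thm:random}, in shallow narrow networks, or in wide layers with $d\le r<2d$.
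Appendix~\ref{app:status} records where each bound is sharp.

\paragraph{Conclusion.} Patches of $d$ sites determine a mechanism of order $d$ in any feed-forward network. At finite
precision, their value depends on how much the network can repair between the patch and the readout. That repair costs
at most an exponential in depth, and some networks cost that much. Clamping reduces the cost to a polynomial.

\appendix
% ===================================================================== A ====
\section{Claims and their status}
\label{app:status}

Every entry below is proved in Appendix~\ref{app:proofs}. The middle column is the worst case over networks.

\begin{center}\small
\begin{tabularx}{\textwidth}{@{}l l >{\raggedright\arraybackslash}X@{}}
\toprule
design & worst case & where the bounds match\\
\midrule
recompute, $r<d$ & $\infty$ & every network\\
recompute, chains, $r\ge d$ & $\exp(\Theta(d^2k/r))$ & $k\ge3^d\lceil800r/d\rceil$; absolute constants\\
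recompute, layers, $r\ge2d$ & $(1+\theta)^{\Theta(dL)}$ & $L\ge3^d\lceil800/\theta\rceil$ or $H\ge6dr$; absolute constants\\
clamp, $r\ge d$ & $(\Theta(k/r))^d$ & all sizes; absolute constants\\
single-site, linear, strength $\kappa$ & $((1+\kappa H)^L-1)/\kappa$ & exact\\
random, energy ratio & $\exp(\Theta(\sqrt k))$ & binary sites; fixed $d$ and $0<\rho<1$\\
\bottomrule
\end{tabularx}
\end{center}

% ===================================================================== B ====
\section{Proofs}
\label{app:proofs}

\subsection{The upper bounds}

\paragraph{Contrasts.} For a set $T$ of sites and states $u,v,z$, put
\[
  \Delta_T^{u,v}f(z)=\sum_{S\subseteq T}(-1)^{|T\setminus S|}f(u_S,v_{T\setminus S},z_{T^c}),\qquad
  D_T(f)=\sup_{u,v,z}\bigl|\Delta_T^{u,v}f(z)\bigr|.
\]
Then $D_\emptyset(f)=\|f\|$, and $D_T(f)=0$ if $f\in\cF_d$ and $|T|>d$. Write $f^{S\leftarrow a}$ for the function of the
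remaining sites obtained by fixing the sites of $S$ at $a$. It again has order $d$. For $t\notin T$ and every
$a\in\cZ_t$,
\begin{equation}
\label{eq:fix}
  D_T(f)-D_{T\cup\{t\}}(f)\ \le\ D_T(f^{t\leftarrow a})\ \le\ D_T(f),
\end{equation}
because changing $z_t$ to $a$ changes a contrast across $T$ by a contrast across $T\cup\{t\}$. For disjoint $S$ and $U$,
\begin{equation}
\label{eq:choose}
  \sup_aD_U(f^{S\leftarrow a})=D_U(f)\ \ge\ 2^{-|S|}D_{S\cup U}(f),
\end{equation}
because a contrast across $S\cup U$ is a signed sum of $2^{|S|}$ contrasts across $U$.

\begin{lemma}[Patching the leading contrast]
\label{lem:lead}
Let a network have $L$ layers of at most $H$ sites, and let $f\in\cF_d$. Then
\[
  \|f\|\le(23H)^{2dL}\,\|f\|_{R_{2d}}\qquad\text{and}\qquad\|f\|\le(39H)^{\min(d,H)\,dL}\,\|f\|_{R_d}.
\]
\end{lemma}

\emph{Proof.} Assume $f\ne0$. Let $p=2$ for the first bound and $p=\min(d,H)$ for the second, and put $\Lambda=(13H)^p$.
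We build a state one layer at a time.

Suppose the layers before $\ell$ have been fixed, and let $f_\ell$ be the resulting function of the other sites. Give
each site in layer $\ell+j$ the weight $w_t=2H\Lambda^j$, and put
\[
  w_T=\prod_{t\in T}w_t,\qquad N_\ell=\max_Tw_TD_T(f_\ell),
\]
where $T$ ranges over sets of unfixed sites. Let $T_\ell$ attain the maximum. Taking $T=\emptyset$ shows
$N_1\ge\|f\|>0$. Whenever $N_\ell>0$ we have $|T_\ell|\le d$.

\emph{One step.} Write $T=T_\ell=S\cup U$, where $S$ is the part in layer $\ell$ and $U$ is the rest. Let the sites of
layer $\ell$ outside $S$ recompute. Their outputs depend only on layers that are already fixed. For each such site $t$,
maximality gives $D_{T\cup\{t\}}(f_\ell)\le D_T(f_\ell)/(2H)$. Fix these sites one after another. By the right-hand
inequality in \eqref{eq:fix}, the contrasts $D_{T\cup\{t\}}$ do not grow along the way. By the left-hand inequality, the
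resulting function has $D_T\ge D_T(f_\ell)/2$. By \eqref{eq:choose}, we can now patch $S$ so that
\[
  D_U(f_{\ell+1})\ge2^{-|S|}D_T(f_\ell)/3.
\]
The constant $3$ in place of $2$ allows for a supremum that is not attained. At the next layer all weights are divided by
$\Lambda$. Testing the new maximum on $U$, and using \eqref{eq:fix} on $T_{\ell+1}$, gives
\begin{equation}
\label{eq:step}
  \frac{\Lambda^{-|U|}N_\ell}{3(4H)^{|S|}}\ \le\ N_{\ell+1}\ \le\ \Lambda^{-|T_{\ell+1}|}N_\ell.
\end{equation}

\emph{The loss.} Since $4H\le\Lambda$ and $|S|+|U|\le d$, we get $N_{\ell+1}\ge N_\ell/(3\Lambda^d)>0$. After the last
layer only the empty set remains, so the final state $z$ has
\[
  |f(z)|=N_{L+1}\ge(3\Lambda^d)^{-L}\|f\|.
\]
Here $3\Lambda^d\le(39H)^{pd}$, and $3\Lambda^d\le(23H)^{2d}$ when $p=2$.

\emph{The number of patches.} By \eqref{eq:step}, $\Lambda^{|T_{\ell+1}|-|U|}\le3(4H)^{|S|}$. If $S$ is empty, the right
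side is less than $\Lambda$, so $|T_{\ell+1}|\le|T_\ell|$. Otherwise it is less than $(13H)^{|S|}$, so
$|T_{\ell+1}|-|U|<|S|/p$. For $p=2$ this gives $|T_{\ell+1}|\le|T_\ell|-|S|/2$, and at most $2d$ sites are patched in
total. For $p=\min(d,H)$ we have $|S|\le p$, so $|T_{\ell+1}|\le|U|=|T_\ell|-|S|$, and at most $d$ sites are patched.
$\square$

The proof never uses which values the unpatched sites take. In a chain, it gives a rule that looks at the earlier outputs
and either requests a value for the next site or accepts any value. We use this for Theorem~\ref{thm:random}.

\paragraph{Blocks.} Group the sites into blocks of at most $b$ sites, either by splitting each layer or by merging
consecutive layers. Treat each block as one site, whose operator returns the outputs that its members would compute in
order. A hypothesis of order $d$ still has order $d$. A state reached by patching $j$ blocks lies in $R_{jb}$.

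\paragraph{Theorem~\ref{thm:main}(i).} If $r<d$, take $f(z)=\prod_{t=1}^{r+1}\mathbf 1[z_t\ne e_t(z)]$. It depends only on
the first $r+1\le d$ sites and vanishes on $R_r$. It is nonzero because each site has at least two outputs.

If $r\ge d$, regard the network as a chain and merge it into blocks of $b=\lfloor r/d\rfloor\ge r/(2d)$ consecutive sites,
with the last possibly shorter. The number of blocks satisfies
\begin{equation}
\label{eq:m}
  d\le m=\lceil k/b\rceil\le3dk/r.
\end{equation}
The second bound of Lemma~\ref{lem:lead}, with width one, gives $K\le39^{dm}\le\exp(11d^2k/r)$. $\square$

\paragraph{Theorem~\ref{thm:main}(ii).} Let $r\ge2d$ and $b=\lfloor r/(2d)\rfloor\ge r/(4d)$, so that $H/b\le4\theta$.

If $b\le H$, then $\theta\ge1/4$. Split each layer into $\lceil H/b\rceil\le8\theta$ blocks. Lemma~\ref{lem:lead} gives
$K\le(184\theta)^{2dL}$. We have $184\theta\le(1+\theta)^{18}$, since this holds at $\theta=1/4$ and
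$(1+\theta)^{18}/\theta$ increases from there.

If $b>H$, then $\theta<1/2$. Merge groups of $\lfloor b/H\rfloor\ge1/(8\theta)$ layers. This gives a chain of length at
most $8\theta L+1\le9\theta L$, because $\theta L=dk/r\ge1$. Lemma~\ref{lem:lead} gives $K\le23^{18d\theta L}$. This is at
most $(1+\theta)^{71dL}$, because $\log(1+\theta)\ge0.8\,\theta$ in this range.

Finally let $d\le r<2d$. Then $\theta>H/2\ge1/2$, so $39H\le78\theta\le(1+\theta)^{71}$, and the second bound of the lemma
applies directly. $\square$

\paragraph{Theorem~\ref{thm:main}(iv).} Use the $m$ blocks of \eqref{eq:m}. By inclusion--exclusion,
$f(z)=\sum_T\Delta_T^{z,z^0}f(z^0)$, summed over sets $T$ of blocks. Terms with $|T|>d$ vanish. Each other term is a signed
sum of $2^{|T|}$ values of $f$ on $C_r$. Hence
\[
  \Kc\le\sum_{j\le d}\binom mj2^j\le(2\ee m/d)^d\le(17k/r)^d.
\]
For the lower bound take $\cZ_t=[-1,1]$, $z^0=0$ and $f=(\sum_tz_t)^d$. $\square$

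\subsection{The lower bounds}

\paragraph{Proposition~\ref{prop:softmax}.} Put $a=(3r/H)^{1/3}\le1$, so $\eta=a^2$, and put
$y_\ell=-\eta^{1-\ell}\sigma_{\ell-1}$. Then $y_1=0$ and $y_{\ell+1}=(y_\ell-x_\ell)/\eta$. On $R_r$ we have
$|x_\ell-\tanh y_\ell|\le2r/H=2a^3/3$. Also $|y-\tanh y|\le|y|^3/3$. So $|y_\ell|\le a$ implies
$|y_{\ell+1}|\le a^3/\eta=a$, and $|\sigma_L|=\eta^L|y_{L+1}|\le\eta^L$. The state with first layer $1$ and all other
outputs $0$ has $\sigma_L=1$. Now take $f=\sigma_L^d$. If $v=H/(3r)\ge2d$, then $1+\theta=1+3dv\le v^3$. $\square$

\medskip
Theorem~\ref{thm:backup} follows from a construction with explicit parameters. A \emph{stage} is a group of consecutive
layers.

\begin{lemma}
\label{lem:construct}
Let $s\ge2h\ge0$ and $1\le n\le\binom{s-h}{h}$ be integers, and suppose $nB\ge200r$. On $3^s$ stages of $B$ sites each,
with $\cZ_t=[-1,1]^n$, there are a network and a polynomial $f$ of degree at most $n2^h$ such that
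\[
  \|f\|\ge1,\qquad\|f\|_{R_r}\le\Bigl(\frac{100r}{nB}\Bigr)^{n3^{s-h}/2}.
\]
\end{lemma}

\emph{Proof.} Call the $n$ coordinates \emph{channels}. In each channel, all sites of stage $j$ compute the same
\emph{proposal} $u_j\in[-1,1]$ from the earlier stages. Let $x_j$ be the mean of the actual outputs of stage $j$ in that
channel. For a state in $R_r$, call a stage \emph{bad} if more than $2r/n$ of its sites have $z_t\ne e_t(z)$. Fewer than
$n/2$ stages are bad. At every other stage, in every channel,
\[
  |x_j-u_j|\le\eta:=4r/(nB)\le1/50.
\]

\emph{Step 1: controllers.} A \emph{controller} on an interval of stages consists of a polynomial $F$ in their means
$x_j$, together with a rule. The rule computes each $u_j$ from a \emph{target} $y\in[-1,1]$ and the earlier means in the
interval. Certain sets of bad stages are declared to \emph{break} the controller. It has \emph{bound} $M$ if $|F|\le M$
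whenever all $|x_j|\le1$. It has \emph{accuracy} $\gamma$ if $|F-y|\le\gamma$ for every target whenever it is not broken.
Write $\clip$ for the projection onto $[-1,1]$. We use three constructions.

\emph{Single stage.} Take $F=x_j$ and $u_j=y$, broken when the stage is bad. The bound is $1$ and the accuracy is $\eta$.

\emph{Series.} Take controllers $F_1,\dots,F_q$ on consecutive intervals, each with bound $M$ and accuracy
$\gamma\le1/2$. Define their combination and their targets by
\[
  F=\sum_{i=1}^q\gamma^{i-1}F_i,\qquad y_1=y,\qquad y_{i+1}=\clip\bigl((y_i-F_i)/\gamma\bigr).
\]
It is broken when some $F_i$ is broken. Otherwise the clipping is never active, and $y-F=\gamma^qy_{q+1}$. The bound is
$2M$, the accuracy is $\gamma^q$, and the degree does not grow.

\emph{Backup.} Take three controllers on consecutive intervals, each with bound $M\ge2$ and accuracy $\gamma\le1/2$. With
$\xi=y-F_1$, put
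\[
  F=F_1+2MF_2F_3,\qquad y_1=y,\qquad y_2=\frac{\xi}{2M},\qquad y_3=\clip\bigl((|\xi|/\gamma-1)_+\bigr).
\]
All three targets lie in $[-1,1]$. The combination is broken when at least two of the three parts are. Its bound is
$3M^3$ and the degree at most doubles. We check that its accuracy is $3M^2\gamma$.

Suppose first that $F_1$ is not broken. Then $|\xi|\le\gamma$, so $|y_2|\le\gamma/4$ and $y_3=0$. One of $F_2,F_3$ is not
broken, so $|F_2F_3|\le\frac54M\gamma$. Thus $|F-y|\le\gamma+\frac52M^2\gamma\le3M^2\gamma$.

Suppose instead that $F_1$ is broken and the other two are not. Then
$|F_2F_3-y_2y_3|\le2\gamma+\gamma^2\le\frac52\gamma$. Also $|\xi-2My_2y_3|=|\xi|(1-y_3)\le\gamma$. This last bound is clear
for $|\xi|\le\gamma$ and for $|\xi|\ge2\gamma$, and in between the expression equals $\gamma(1-y_3^2)$. Thus
$|F-y|\le\gamma+5M\gamma\le3M^2\gamma$.

\emph{Step 2: one controller for each set of scales.} Arrange the stages in order as the leaves of a complete ternary
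tree of height $s$. Let $A=\{a_1<\dots<a_h\}\subseteq\{h+1,\dots,s\}$. Build a controller $F_A$ from the leaves upwards. At
nodes whose height is in $A$, use the backup construction. Cover the heights below $a_1$, those between each $a_j$ and
$a_{j+1}$, and those above $a_h$, by one series construction each, allowing $q=1$. If $h=0$, use a single series over all
stages.

Put $M_0=2$, $M_{j+1}=6M_j^3$ and $\eta_j=\eta\cdot5^{(3^j-1)/3^h}$ for $0\le j\le h$. Induction gives
$M_j\le\frac25\,5^{3^j}$, and clearly $\eta_j\le5\eta\le1/10$. We claim that after $j$ backups and the series that follows
them, a controller on $N$ stages has degree at most $2^j$, bound $M_j$ and accuracy $\eta_j^{N/3^j}$.

This holds for $j=0$. The three parts entering the next backup have $N=3^{a_{j+1}-1}\ge3^{h+j}$ stages each, so
\[
  3M_j^2\le5^{2\cdot3^j}\le(\eta_{j+1}/\eta_j)^{N/3^j}.
\]
The backup on $3N$ stages therefore has accuracy $\eta_{j+1}^{3N/3^{j+1}}\le1/10$ and bound $3M_j^3$. The series that
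follows multiplies the number of stages and the exponent of the accuracy by the same factor, and doubles the bound. This
proves the claim. At the root, with target $0$,
\begin{equation}
\label{eq:root}
  |F_A|\le5^{3^h}\ \text{ always},\qquad|F_A|\le(5\eta)^{3^{s-h}}\ \text{ if $F_A$ is not broken}.
\end{equation}

\emph{Step 3: few sets of scales are broken.} Fix the set of bad stages. For a node $v$ of height $i$, define a family
$\mathcal B(v)$ of subsets of $\{1,\dots,i\}$. At a leaf it is $\{\emptyset\}$ if the stage is bad, and empty otherwise.
At an internal node, a set $A\not\ni i$ belongs to $\mathcal B(v)$ if it belongs to the family of some child. A set
$A\ni i$ belongs if $A\setminus\{i\}$ belongs to the families of at least two children. By construction, $F_A$ is broken
exactly when $A\in\mathcal B(\text{root})$.

A set that lies in the families of exactly $j$ children contributes $\min(j,2)\le j$ members to $\mathcal B(v)$. So
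$|\mathcal B(v)|$ is at most the sum of the sizes of the children's families. It follows that
$|\mathcal B(\text{root})|$ is at most the number of bad stages, which is less than $n/2$.

\emph{Step 4: the product.} Assign distinct sets $A$ to the $n$ channels. Let each channel follow the rule of $F_A$ with
target $0$, and put $f=\prod_AF_A$. On $R_r$, fewer than half of the factors are broken. By \eqref{eq:root} and
$h\le s-h$,
\[
  |f|\le\bigl(5^{3^h}(5\eta)^{3^{s-h}}\bigr)^{n/2}\le(25\eta)^{n3^{s-h}/2}.
\]
Each of our controllers vanishes at zero and equals its first variable when the others are zero. So $f=1$ at the state
whose first stage is all ones and whose other stages are zero. $\square$

\paragraph{Theorem~\ref{thm:backup}.} Put $X=400\cdot2^h$, so $g=\lceil X/\theta\rceil$. Use stages of $g$ layers, and
take
\[
  B=gH,\qquad n=\lfloor d/2^h\rfloor\ge d/2^{h+1},\qquad s=\lfloor\log_3(L/g)\rfloor.
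\]
Any remaining layers output zero. Then $nB/(100r)\ge2g\theta/X\ge2$. If $h\ge1$, then $s\ge hd^{1/h}\ge2h$, so
$\binom{s-h}{h}\ge(s/h-1)^h\ge(d^{1/h}/2)^h\ge n$. If $d=1$ and $h=0$, then $n=1=\binom s0$. Lemma~\ref{lem:construct}
applies, and since $3^s\ge L/(3g)$,
\[
  \log K(\cP_{\le d})\ge\frac{dL}{12\cdot6^h}\cdot\frac{\log(2g\theta/X)}{g}.
\]
It remains to see that the last factor is at least $\log(1+\theta)/(3X)$. If $\theta<X$, then $g\le2X/\theta$, and the
factor is at least $\theta\log2/(2X)$. If $\theta\ge X$, then $g=1$, and $v=2\theta/X\ge2$ satisfies
$1+\theta=1+Xv/2\le v^X$. $\square$

\subsection{Weak edges and random patching}

\paragraph{Theorem~\ref{thm:weak}.} Put $\delta=22d^2\kappa$. If $\delta>1/4$, the upper bound follows from
Theorem~\ref{thm:main}(i), so assume $\delta\le1/4$. Pass to the chain of $m$ blocks in \eqref{eq:m}, which also has
strength $\kappa$. Write a nonzero $f\in\cP_{\le d}$ as $\sum_{|T|\le d}f_T$, where $f_T$ collects the monomials that
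involve exactly the blocks in $T$. Fixing block $t$ at $a$ replaces $f_U$ by
\[
  f'_U=f_U+f_{U\cup\{t\}}(a,\cdot).
\]
Bernstein's inequality states that a real polynomial $P$ of degree at most $d$ has
$|P'(\tau)|\le d(1-\tau^2)^{-1/2}\max_{[-1,1]}|P|$ for $|\tau|<1$ \citep{borwein1995}. Apply it to
$P(\tau)=f_{U\cup\{t\}}(\tau v,\cdot)$ with $v\in\cZ_t$, which vanishes at $0$. Since $\arcsin\kappa\le2\kappa$,
\begin{equation}
\label{eq:bern}
  \|f'_U-f_U\|\le2d\kappa\,\|f_{U\cup\{t\}}\|\qquad\text{for }a\in\kappa\cZ_t.
\end{equation}

We fix the blocks in order. Give the current block $t$ weight $w$, and give the block $j$ places later weight
$w\ee^{3\delta j}$. Initially $w=1/(4d)$, and we will maintain $1/(4\ee d)\le w\le1/(4d)$. For the current restriction of
$f$, let $T$ attain $N=\max_Tw_T\|f_T\|$. At the start,
\[
  N\ge(4d)^{-d}\max_T\|f_T\|\ge(4\ee m)^{-d}\|f\|,
\]
because there are at most $(\ee m/d)^d$ components.

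If $t\notin T$, let the block recompute. By \eqref{eq:bern}, each $w_U\|f_U\|$ changes by at most
$2d\kappa N/w\le\delta N$. So the value at $T$ is at least $(1-\delta)N$, and all values are at most $(1+\delta)N$. Divide
the weights by $\ee^{3\delta}$, which exceeds $(1+\delta)/(1-\delta)$. The new maximiser has at most $|T|$ blocks. The new
maximum is at least $\ee^{-3\delta(d+1)}N$, and the next block has weight $w$.

If $t\in T$, patch the block to a value $a$ with $\|f_T(a,\cdot)\|=\|f_T\|$, which exists by compactness. The value at
$T\setminus\{t\}$ is then at least $N/w-N\ge3N$, and all values are at most $N/w+N$. Divide the weights by
$\ee^{3\delta+1/d}$, which exceeds $(1+w)/(1-w)$. The new maximiser has at most $|T|-1$ blocks. The new maximum is at least
$3\ee^{-3\delta d-1}N\ge\ee^{-3\delta d}N$, and the next block has weight $w\ee^{-1/d}$.

The second case occurs at most $d$ times. Hence $w$ stays in its range, and the final state lies in $R_r$. The final
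maximum is $|f|$ at that state, so
\[
  K(\cP_{\le d})\le(4\ee m)^d\ee^{3\delta(d+1)m}\le(33dk/r)^d\exp(396\,d^4\kappa k/r).
\]

For the lower bound take $\cZ_t=[-1,1]$ and $m'=\lfloor k/B\rfloor$ stages of $B=\lceil4r/\kappa\rceil\le5r/\kappa$ sites.
There is nothing to prove if $m'=0$. Let the sites of stage $j$ compute $\kappa u_j$, and let $x_j$ be their mean output
divided by $\kappa$. On $R_r$ we have $|x_j-u_j|\le1/2$. Use the series rule
\begin{equation}
\label{eq:series}
  F=\sum_{j=1}^{m'}2^{1-j}x_j,\qquad u_1=0,\qquad u_{j+1}=\clip\bigl(2(u_j-x_j)\bigr).
\end{equation}
Whenever $|x_j-u_j|\le1/2$ for all $j$, the clipping is inactive and $F=-2^{-m'}u_{m'+1}$. So $\|F\|_{R_r}\le2^{-m'}$,
whereas $\|F\|\ge1$. Take $f=F^d$. $\square$

\paragraph{Proposition~\ref{prop:exact}.} Put $\beta=1+\kappa H$. Suppose $f=\sum_tc_tz_t$ has $\|f\|_{R_1}\le1$. Let
$W_\ell$ be the sum of $|c_t|$ over layers $\ell,\dots,L$, so $W_1=\|f\|$ and $W_{L+1}=0$. Patch the site of layer $\ell$
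with the largest $|c_t|$ to $\operatorname{sign}c_t$. The other sites up to that layer stay at zero, and later sites
contribute at most $\kappa W_{\ell+1}$ in absolute value. Hence $(W_\ell-W_{\ell+1})/H\le1+\kappa W_{\ell+1}$, that is,
$1+\kappa W_\ell\le\beta(1+\kappa W_{\ell+1})$. Therefore $W_1\le(\beta^L-1)/\kappa$.

For equality take $c_t=\beta^{L-\ell}$ in layer $\ell$, so that $\|f\|=(\beta^L-1)/\kappa$. Let $\sigma_\ell$ be the
contribution of the first $\ell$ layers to $f$. Let each site of layer $\ell$ compute the projection of
$-\sigma_{\ell-1}/(H\beta^{L-\ell})$ onto $[-\kappa,\kappa]$. A patch in layer $\ell$ gives
$|\sigma_\ell|\le\beta^{L-\ell}$. The next layer gives
$|\sigma_{\ell+1}|=(|\sigma_\ell|-\kappa H\beta^{L-\ell-1})_+\le\beta^{L-\ell-1}$. By induction $|f|=|\sigma_L|\le1$ on
$R_1$. $\square$

\paragraph{Theorem~\ref{thm:random}.} Merge the sites into a chain of $m\le b$ blocks of at most $b=\lceil\sqrt k\rceil$
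sites. Follow the rule in the proof of Lemma~\ref{lem:lead}, with $H=p=1$, along the random state. As long as its requests
are met, it makes at most $d$ of them. If all are met, then $|f|\ge39^{-db}\|f\|$, whatever the other blocks do. Given the
past, each request is met with probability at least $(\rho/q)^b$. By backward induction on the blocks, from any history in
which $j$ requests have been made and met, all later requests are met with probability at least $(\rho/q)^{b(d-j)}$. Hence
\[
  E_\rho(f)\ge(\rho/q)^{db}\,39^{-2db}\,\|f\|^2,
\]
and $39^2=1521$.

For the lower bound take $\cZ_t=\{-1,1\}$ and $B=\lfloor\sqrt k\rfloor\ge4$ stages of $B$ sites, ignoring the remaining
sites. Let $x_j$ be the mean output of stage $j$ divided by $1-\rho$. Define $f=F$ and the proposals $u_j$ by
\eqref{eq:series}, with $m'=B$. Let the sites of stage $j$ compute signs whose mean is within $1/B$ of $u_j$. Given the
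earlier stages, the outputs of stage $j$ are independent, and the expectation of $x_j$ is that mean. By Hoeffding's
inequality, $|x_j-u_j|>1/2$ has probability at most $2\exp(-(1-\rho)^2B/32)$. If this happens at no stage, then
$|f|\le2^{-B}$. In every case $|f|\le2/(1-\rho)$. Therefore
\[
  E_\rho(f)\le4^{-B}+\frac{8B}{(1-\rho)^2}\exp\bigl(-(1-\rho)^2B/32\bigr).
\]
Under joint patching the $x_j$ are independent with mean zero, so $E_1(f)\ge\operatorname{Var}x_1\ge1/B$. The ratio is at
least $\exp(c_\rho\sqrt k)$ for large $k$. $\square$

\end{document}
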